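# ON THE SMOOTHNESS NEEDED FOR REDUCTION OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Throughout, $X,Y_1,Y_2,Z$ are finite-dimensional real spaces, and $Y_i$ carries the order given by a closed convex cone $K_i$ with non-empty interior. A *system* is a triple of $C^1$ maps $G_1,G_2,H$ from a neighbourhood of $0\in X$ into $Y_1,Y_2,Z$, all vanishing at $0$. For an objective $f$ we compare the problems

$$f(u)\to\inf,\quad G_1(u)\le 0,\quad G_2(u)\le 0,\quad H(u)=0,\tag{1}$$

$$f(u)\to\inf,\quad G_1(u)=0,\quad G_2(u)\le 0,\quad H(u)=0.\tag{2}$$

Their admissible sets are denoted by $F$ and $M$. We call $f$ a *Kuhn–Tucker objective* if

$$f'(0)+\varphi_1G_1'(0)+\varphi_2G_2'(0)+\psi H'(0)=0\tag{3}$$

for some $\psi$, some $\varphi_2\ge0$ and some uniformly positive $\varphi_1$. The last condition means that $\varphi_1(y)\ge\varepsilon|y|$ on $K_1$ with $\varepsilon>0$. For $r=1,2,\dots,\infty,\omega$, where $C^\omega$ stands for analytic, consider the following property of the system:

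$(R_r)$ *For every Kuhn–Tucker objective of class $C^r$, if $0$ is a local solution of (2), then it is a local solution of (1).*

The property weakens as $r$ grows. The least $r$ for which it holds, if there is one, will be called the *index* of the system.

Rolewicz [9] proved, even in Banach spaces, that the index is $1$ whenever $(G_1'(0),G_2'(0),H'(0))$ is onto. The usual substitute for surjectivity is Robinson's condition [8]: $H'(0)$ is onto, and $-G_i'(0)\bar u\in\operatorname{int}K_i$, $i=1,2$, for some $\bar u\in\operatorname{Ker}H'(0)$. We call such systems *regular*. Example 5 of [9] is a regular system for which the reduction fails with a polynomial objective. This raises the question of which regular systems admit the reduction.

We show that the answer depends on the smoothness of the objective, at every order.

- For each non-polyhedral semialgebraic cone $K_2$, every integer $r\ge6$ is the index of a regular polynomial system in $R^4$ (Theorem 1). For the cone $S^2_+$ of positive semidefinite $2\times2$ matrices, every finite index occurs (Theorems 1 and 3).
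- Regular $C^\infty$ systems can have index $\infty$, and regular polynomial systems can have index $\omega$ (Examples 1 and 2).
- For finite $m$, no condition invariant under $C^m$ changes of variables is equivalent to $(R_\infty)$, even among regular polynomial systems (Theorem 2).
- For regular polynomial systems with polyhedral cones, all the properties $(R_r)$ coincide. This fails for every non-polyhedral $K_2$ (Theorem 3).

Later work approaches such reductions through partial smoothness [5] and identifiable sets [2]; see [10] for a recent $C^1$ version. The most general result known to us is due to Lewis and Tian [6, Corollary 2.7]. It gives the reduction when $M$ is *identifiable*, that is, when the slope of $f|_F$ is bounded away from zero on $F\setminus M$ near $0$. This condition depends on $f$ only through $f'(0)$, so it cannot distinguish smoothness classes. In the systems constructed for Theorem 1, $M$ is identifiable for no Kuhn–Tucker objective, yet the reduction is valid for all sufficiently smooth ones.

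All estimates below refer to a sufficiently small neighbourhood of $0$, and objectives are normalized by $f(0)=0$. We write $p\sim q$ if $p/q\to1$, and $p\asymp q$ if $p/q$ stays between positive constants.

**THEOREM 1.** *Let $K_1=R_+$. Let $K_2=K$ be non-polyhedral and semialgebraic, or more generally definable in an o-minimal structure on the real field. For every integer $k\ge5$ there is a regular polynomial system in $R^4$ which has $(R_{k+1})$ but not $(R_k)$. If $K=S^2_+$, this is true for every $k\ge2$.*

We first pass to a three-dimensional cone. This step applies to any non-polyhedral $K$. The intersection of $K$ with a complement of its lineality space has a compact base which is not a polytope. By Klee's theorem [4], a convex body is a polytope if all its plane sections through a fixed interior point are polygons. Hence some three-dimensional subspace meets $\operatorname{int}K$ and cuts $K$ in the cone over a plane convex body $B$ which is not a polygon.

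Relative interior points of this section are interior to $K$, and its positive functionals extend to positive functionals on $K$. We may therefore assume that $K$ is this section. We use coordinates $(\alpha,\beta,\delta)$, with $B$ initially in the plane $\delta=1$, and identify a point with the matrix $\begin{pmatrix}\alpha&\beta\\ \beta&\delta\end{pmatrix}$.

**LEMMA 1.** *Under the hypotheses of Theorem 1, linear coordinates can be chosen so that $S^2_+\subset K$ and, in a conic neighbourhood of $(0,0,1)$, the cone $K$ is given by*

$$\alpha\ge\delta\,g(\beta/\delta),\qquad g\in C^2,\quad g(s)=s^2+O(s^4).\tag{4}$$

*Proof.* The boundary of $B$ is a finite union of points and $C^4$ arcs [1]. Since $B$ is not a polygon, the curvature is non-zero somewhere. In suitable affine coordinates centred there, $B$ is locally given by
$$\alpha\ge g_0(\beta)=\beta^2+\kappa\beta^3+O(\beta^4).$$

Put $\delta'=\delta-\kappa\beta-L\alpha$ with $L>\kappa^2/4$. The cone $S^2_+$ in the coordinates $(\alpha,\beta,\delta')$ is generated by the ellipse
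$$\alpha(1-\kappa\beta)\ge\beta^2+L\alpha^2,\qquad\delta=1,$$
which shrinks to $(0,0,1)$ as $L\to\infty$. For large $L$ its points satisfy $\alpha\ge\beta^2/2$, and consequently
$$\alpha\ge\beta^2+\kappa\beta^3+L\beta^4/8\ge g_0(\beta).$$
This gives the inclusion.

On the curve $\alpha=g_0(\beta)$, $\delta=1$, we have $\alpha\delta'-\beta^2=O(\beta^4)$. The implicit function theorem now gives (4) in the new coordinates. ∎

For $K=S^2_+$ we keep the usual coordinates, so that $g(s)=s^2$.

Let $a,b,c,\eta$ be $C^\infty$ functions of a vector variable $\xi$, vanishing at $0$, with $\eta'(0)=0$. Put $\Omega=\{\eta>0\}$ and suppose that

$$c>0\ \text{ on }\Omega,\qquad |a|+|b|+\sqrt\eta=o(c)\quad\text{as }\xi\to0\text{ in }\Omega.\tag{5}$$

On $\Omega$ define $\gamma=ab/c$. In the variables $(t,\xi,w)$ we take the system, without equality constraints,

$$-G_1=t,\qquad -G_2=A^TA+(t-\eta)I,\qquad A=\begin{pmatrix}w&a\\ b&c\end{pmatrix}.\tag{6}$$

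It is regular because $I\in\operatorname{int}K$. Its Kuhn–Tucker objectives are those with $f'(0)=\lambda\,dt$, $\lambda>0$.

We describe its admissible sets. Since $S^2_+\subset K$, every point with $t\ge\max(\eta,0)$ is in $F$. If $\xi\in\Omega$ and $|w-\gamma|\ge2\sqrt\eta$, then by (5) the smaller singular value of $A$ satisfies
$$\frac{|\det A|}{\|A\|}\ge\frac{c\,|w-\gamma|}{c+|a|+|b|+|\gamma|+|w-\gamma|}\ge\sqrt\eta ,$$
so every $t\ge0$ is admissible.

There remains the region $\xi\in\Omega$, $|w-\gamma|\le2\sqrt\eta$, $0\le t\le\eta$. Here the entries of $-G_2$,
$$\alpha=w^2+b^2+t-\eta,\qquad\beta=aw+bc,\qquad\delta=a^2+c^2+t-\eta,$$
satisfy $(\alpha,\beta,\delta)/c^2\to(0,0,1)$. Thus admissibility means $\Psi:=\alpha-\delta g(s)\ge0$, where $s=\beta/\delta$. Moreover,
$$\Psi_t=1-g(s)+sg'(s)\to1,\qquad\Psi_{ww}=2-g''(s)a^2/\delta\to2.$$

Write $\mu=\Psi|_{t=0}$. It follows that $J_\xi=\{w\colon(0,\xi,w)\notin M\}$ is either empty or an interval $(w_-,w_+)$. In the second case $\xi\in\Omega$, $|w_\pm-\gamma|\le2\sqrt\eta$, and $\mu$ vanishes at $w_\pm$. From $\mu_{ww}\ge1$ and $\Psi_t\le2$ we get

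$$t\ge-\tfrac12\mu\ge\tfrac14(w-w_-)(w_+-w)\qquad\text{for }(t,\xi,w)\in F,\ w\in J_\xi.\tag{7}$$

In the other direction, $\alpha-\beta^2/\delta=\min_v(\alpha+2\beta v+\delta v^2)$. Taking $v=-b/c$ and using (4), we obtain in the same region

$$\mu\le(w-\gamma)^2-\eta+C_K\,\beta^4/c^6,\tag{8}$$

where $C_K$ is a constant, equal to $0$ for $K=S^2_+$.

**LEMMA 2.** *Let $1\le r\le\infty$. If system (6) does not have $(R_{r+1})$, then there are a function $h$ of class $C^r$ near $0$ and points $\xi_n\to0$ in $\Omega$ such that*
$$|h(\xi_n)-\gamma(\xi_n)|\le2\sqrt{\eta(\xi_n)}.$$

*Proof.* Let $f\in C^{r+1}$, $f'(0)=dt$, be non-negative on $M$ and negative at points $(t_n,\xi_n,w_n)\to0$ of $F$. Put $\ell=f|_{t=0}$. Since $f\ge\ell+t/2$ on $F$, we have $\ell(\xi_n,w_n)<-t_n/2\le0$. Hence $w_n\in J_{\xi_n}$, and (7) gives
$$\ell(\xi_n,w_n)<-\tfrac18(w_n-w_-)(w_+-w_n),\qquad\ell(\xi_n,w_\pm)\ge0.$$

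So $J_{\xi_n}$ contains a point where $\ell_w=0$ and a point where $\ell_{ww}>1/4$. In the limit, $\ell_{ww}(0)\ge1/4$. By the implicit function theorem, the set $\ell_w=0$ is locally the graph of a $C^r$ function $w=h(\xi)$. Then $h(\xi_n)\in J_{\xi_n}$ for large $n$. ∎

**LEMMA 3.** *Let $\nu\ge1$ and let $r$ be a positive integer. Suppose that the numbers $i+\nu j$, for integers $i,j\ge0$ with $i+j\le r$, are distinct, and that $\theta\le r$ is not one of them. If $x_n\to0+$ and $|y_n|\asymp x_n^\nu$, then no $C^r$ function $h$ satisfies $|h(x_n,y_n)|\asymp x_n^\theta$.*

*Proof.* The Taylor polynomial of $h$ of degree $r$ would satisfy the same relation, because the remainder is $o(x_n^r)$. But along this sequence a non-zero polynomial of degree at most $r$ is equivalent to its monomial with the least $i+\nu j$. ∎

*Proof of Theorem 1.* Put $\xi=(x,y)$, $\nu=(k+2)/(k+1)$ and $Q=y^{k+1}-x^{k+2}$. We use system (6) with

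$$a=y,\qquad b=y^{k-1},\qquad c=x,\qquad\eta=x^{2k+5}-Q^2.\tag{9}$$

On $\Omega$ we have $x>0$ and $|y|\sim x^\nu$, so (5) holds. Furthermore,
$$\gamma=y^k/x,\qquad|\gamma|\sim x^\theta,\qquad\sqrt\eta=o(x^\theta),\qquad\text{where }\ \theta=k\nu-1=k-\frac1{k+1}.$$
For $i+j\le k$ the fractional part of $i+\nu j$ is $j/(k+1)$. These numbers are therefore distinct, and equality with $\theta$ would require $j=k$, $i=-1$. Lemmas 2 and 3 give $(R_{k+1})$.

To disprove $(R_k)$, take a compactly supported $C^\infty$ function $\chi\colon R^2\to[0,1]$ equal to $1$ on $[-2,2]^2$. Define
$$E=\chi(y/x^\nu,w/x^\nu)\,y^k/x\quad\text{for }x>0,\qquad E=0\quad\text{for }x\le0.$$
The functions $wE$ and $E^2$ are smooth off the origin. For $x>0$ both have the form $x^m\Theta(y/x^\nu,w/x^\nu)$, with $\Theta$ smooth and compactly supported and $m\ge k+1$. A differentiation preserves this form and lowers $m$ by at most $\nu$. Since $k\nu<k+1$, all derivatives of order at most $k$ tend to $0$ at the origin. Hence

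$$f=t+3\left[(w-E)^2+Q^2-\tfrac12x^{2k+5}\right]\tag{10}$$

is a Kuhn–Tucker objective of class $C^k$.

Suppose that the bracket is negative. Then $\xi\in\Omega$ and $w=O(x^\theta)=o(x^\nu)$. Thus $E=\gamma$ and
$$(w-\gamma)^2-\eta<-\tfrac12x^{2k+5}.$$
Also $\beta=O(x|y|^{k-1})$, so $\beta^4/c^6=O(x^{4(k-1)\nu-2})$, which is $o(x^{2k+5})$ when $k\ge5$. In both cases of the theorem, (8) gives $\mu<0$. Consequently $f\ge0$ on $M$.

On the other hand, the points with $x>0$, $y=x^\nu$, $w=\gamma$, $t=x^{2k+5}$ belong to $F$, and there $f=-\frac12x^{2k+5}<0$. ∎

The index can be large even when the constraints have degree two.

**COROLLARY 1.** *There is a constant $C$ with the following property. For every $j\ge1$ there is a regular system in at most $2j+C$ variables, with $K_1=R_+$, $K_2=S^2_+$, linear $G_1,G_2$ and quadratic $H$, whose index is $2^j+2$.*

*Proof.* Take $k=2^j+1$ in (9). By repeated squaring, the entries of $A^TA-\eta I$ are computed with $2j+O(1)$ multiplications. For each multiplication introduce a new variable and the quadratic equation defining it. Then $G_2$ becomes linear and $H'(0)$ is the projection onto the new variables, so the system is regular.

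The set $H=0$ is the graph of a polynomial map with zero differential at $0$. The restrictions of the new Kuhn–Tucker objectives of class $C^r$ to this graph are exactly the old ones. Hence the index is unchanged. ∎

The next theorem limits the form which any necessary and sufficient condition can take.

**THEOREM 2.** *For every integer $m\ge1$ there are two regular polynomial systems in $R^5$, with $K_1=R_+$ and $K_2=S^2_+$, such that:*

(a) *the constraint maps of one are those of the other composed with a $C^m$ diffeomorphism fixing $0$;*

(b) *the first system has $(R_{m+7})$;*

(c) *for the second, the reduction fails with a polynomial Kuhn–Tucker objective.*

*Thus no condition invariant under $C^m$ changes of variables characterizes $(R_r)$ for any $r\ge m+7$, including $r=\infty$ and $r=\omega$.*

*Proof.* Let $k=m+6$, with $\nu$ and $Q$ as before. The first system is (6) with $\xi=(x,y,v)$ and
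$$c=x^2+y^2,\qquad a=y^3,\qquad b=cv+y^{k-3},\qquad\eta=x^{2k+5}-Q^2-(cv)^2.$$
On $\Omega$ we have $x>0$, $|y|\sim x^\nu$ and $|v|\le x^{k+1/2}$. So (5) holds and $|\gamma|\sim x^{k\nu-2}$. If $(R_{k+1})$ failed, Lemma 2 would give a $C^k$ function with $|h(x_n,y_n,0)|\sim x_n^{k\nu-2}$. Lemma 3 excludes this, which proves (b).

The function $y^{m+3}/(x^2+y^2)$, extended by $0$, is the standard example of a rational function of class $C^m$ (see [3]). Replace $v$ by the coordinate $\tilde v=v+y^{k-3}/c$. Then
$$b=c\tilde v,\qquad\eta=x^{2k+5}-Q^2-(c\tilde v-y^{k-3})^2,\qquad\gamma=y^3\tilde v.$$
This is again a polynomial system of the form (6) satisfying (5), and now $\gamma$ is a polynomial. By (8), the objective $t+2[(w-\gamma)^2-\eta]$ is non-negative on $M$. It equals $-\eta$ at the admissible points with $t=\eta>0$, $w=\gamma$. ∎

We turn to the two infinite values of the index.

**EXAMPLE 1.** *A regular $C^\infty$ system in $R^4$, with $K_1=R_+$ and $K_2=S^2_+$, of index $\infty$.*

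Choose integers $2\le k_n\le n+1$ taking each value $k\ge2$ infinitely often. Put
$$x_n=4^{-n},\qquad y_n=k_nx_n^2+x_n^{k_n+\sqrt2},\qquad\xi_n=(x_n,y_n),\qquad r_n=x_n^{2n}.$$
Let $\chi_n(\xi)=\chi((\xi-\xi_n)/x_n)$, where $\chi\colon R^2\to[0,1]$ is smooth, equals $1$ near $0$ and vanishes for $|\xi|\ge1/4$. Take system (6) with
$$a=b=y,\qquad c=x,\qquad\eta=\sum_n r_n\chi_n\cdot(r_n^2-|\xi-\xi_n|^2).$$
The function $\eta$ is $C^\infty$. Near $0$ the set $\Omega$ is the union of the discs $D_n=\{|\xi-\xi_n|<r_n\}$, and $\eta\le r_n^3$ on $D_n$. Thus (5) holds, with $\gamma=y^2/x$.

Suppose that $(R_\infty)$ fails. By Lemma 2, some $h\in C^\infty$ satisfies $h(\xi_n)=\gamma(\xi_n)+O(r_n)$ along a subsequence. We may assume that on it $k_n$ is constant or tends to infinity.

If $k_n=k$, put $\nu=k+\sqrt2$. The smooth function $h(x,kx^2+z)-k^2x^3-2kxz$ is equivalent to $x_n^{2\nu-1}$ at $(x,z)=(x_n,x_n^\nu)$. As $\nu$ is irrational, this contradicts Lemma 3.

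If $k_n\to\infty$, put $\kappa_n=y_n/x_n^2$, so that $\kappa_n\to\infty$ and $\kappa_n^2x_n\to0$. Taylor's formula gives constants $h_i$ with
$$\kappa_n^2x_n^3=h_0+h_1x_n+(h_2+h_3\kappa_n)x_n^2+O(\kappa_nx_n^3).$$
The left side is $o(x_n^2)$, so all $h_i$ vanish. Then $\kappa_n^2=O(\kappa_n)$, which is impossible. Hence $(R_\infty)$ holds.

Now fix $k\ge2$, put $\nu=k+\sqrt2$, and let $\sum'$ run over those $n$ with $k_n=k$. Let $L_n$ be the first-order Taylor polynomial of $(y-kx^2)^2/x$ at $\xi_n$. The derivatives of $\chi_nL_n$ of order $i$ are $O(x_n^{\nu-i})$. Therefore
$$h=2kxy-k^2x^3+{\sum}'\chi_nL_n$$
is of class $C^k$. On the discs concerned, $h-\gamma=O(r_n^2/x_n)=o(r_n^{3/2})$. Put
$$f=t+3\Big[(w-h)^2+{\sum}'r_n\chi_n\cdot\big(|\xi-\xi_n|^2-\tfrac12r_n^2\big)\Big].$$
Where the bracket is negative, $\xi$ lies in one of these discs and $(w-h)^2<\eta-r_n^3/2$. Then $(w-\gamma)^2<\eta$, so (8) shows that $f\ge0$ on $M$. But $f=-r_n^3/2$ at the admissible points $(r_n^3,\xi_n,h(\xi_n))$ with $k_n=k$. Thus $(R_k)$ fails.

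The idea of the next example comes from the handle of the Whitney umbrella, along which smooth functions are less constrained than analytic ones (see [7]).

**EXAMPLE 2.** *A regular polynomial system in $R^3$, with $K_1=R_+$ and $K_2$ the cone of positive semidefinite $4\times4$ matrices, of index $\omega$.*

Put $\rho=x^5$ and
$$A=\begin{pmatrix}y&x^2\\ x&y\end{pmatrix},\qquad W=\begin{pmatrix}A^TA&\rho A^T\\ \rho A&AA^T+(1-y)\rho^2I\end{pmatrix}.$$
Let $-G_1=t$ and $-G_2=W+tI$. The system is regular, and its Kuhn–Tucker objectives are again those with $f'(0)=\lambda\,dt$, $\lambda>0$. We have $F=\{t\ge\Phi(x,y)\}$, where $\Phi=\max(0,-\lambda_{\min}(W))$.

The singular value decomposition of $A$ splits $W$ into two blocks
$$\begin{pmatrix}\sigma_i^2&\rho\sigma_i\\ \rho\sigma_i&\sigma_i^2+(1-y)\rho^2\end{pmatrix},\qquad\sigma_1\ge\sigma_2,$$
with determinants $\sigma_i^2(\sigma_i^2-y\rho^2)$. Since $\sigma_1\ge|x|$, the set $U=\{\Phi>0\}$ is given by $0<\sigma_2^2<y\rho^2$, where $\sigma_2=|y^2-x^3|/\sigma_1$. On $U$ this forces $x>0$, $y\sim x^{3/2}$ and $\sigma_1\sim x$. Writing $x=\tau^2$, $y=\tau^3+d$ with $\tau>0$, we also get $|d|\le\tau^{10}$.

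In the strip $|d|\le\tau^{10}$, the function $q=(y^2-x^3)/(\sigma_1\sqrt y)$ satisfies $q_d\sim2\tau^{-1/2}$. For fixed $\tau$, the section of $U$ is therefore $(d_-,d_+)\setminus\{0\}$, where $q(d_\pm)=\pm\rho$. On $U$ the larger eigenvalue of the second block is $\asymp\rho^2$. Hence

$$\Phi\asymp y^2q^2(\rho^2-q^2)/\rho^2\asymp\tau^5\min\{d^2,\ (d-d_-)(d_+-d)\}\quad\text{on }U.\tag{11}$$

Choose $\tau_n\downarrow0$ and smooth functions $\chi_n$, equal to $1$ near $(\tau_n^2,\tau_n^3)$, whose supports are disjoint, tend to $0$ and lie in $\{\sigma_2^2<y\rho^2\}$. If $\varepsilon_n>0$ decrease fast enough, then
$$f=t+(y^2-x^3)\sum_n\varepsilon_n\chi_n$$
is a $C^\infty$ Kuhn–Tucker objective. It vanishes on $M$. By (11), it is negative for $t=\Phi$, $\tau=\tau_n$ and small $d<0$. So $(R_\infty)$ fails.

Now let $f$ be analytic, with $f'(0)=dt$ and $f\ge0$ on $M$. Then $\ell=f|_{t=0}$ is non-negative off $U$. Since $f\ge\ell+t/2$ on $F$, it is enough to prove $\ell\ge-\Phi/2$ on $U$. We may assume that $\ell$ takes negative values arbitrarily near $0$.

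For a sequence of values $\tau\to0+$, the function $\ell(\tau^2,\tau^3+d)$ then has a zero and a critical point in $|d|\le\tau^{10}$. Consequently the analytic functions
$$p_0(\tau)=\ell(\tau^2,\tau^3),\qquad p_1(\tau)=\ell_y(\tau^2,\tau^3)$$
vanish at $0$ to orders at least $20$ and $10$.

It follows that the cubic Hermite interpolant of $\ell(\tau^2,\cdot)$ at $y=\pm\tau^3$ has second derivative $O(|\tau|^7)$ for $|y|\le2|\tau|^3$. The interpolation error has a bounded fourth derivative, and by Rolle's theorem its second derivative has two zeros between the nodes. So, for some $C>0$,

$$|\ell_{yy}(\tau^2,y)|\le2C\tau^6\qquad\text{for }|y|\le2|\tau|^3.\tag{12}$$

As $\ell\ge0$ at $d=d_\pm$, this gives $\ell\ge-C\tau^6(d-d_-)(d_+-d)$ on $U$.

For $\tau<0$ and $|d|\le|\tau|^3$, the point $(\tau^2,\tau^3+d)$ is outside $U$. By (12), $p_0+p_1d+C\tau^6d^2\ge0$ there. The choice $d=-p_1/(2C\tau^6)=O(\tau^4)$ yields $p_1^2\le4C\tau^6p_0$ for $\tau<0$. Both sides are analytic and non-negative near $0$. Comparing leading terms, we get $p_1^2\le8C\tau^6p_0$ for small $\tau>0$. Thus, on $U$,
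$$\ell\ge p_0+p_1d-C\tau^6d^2\ge-3C\tau^6d^2.$$
The two lower bounds and (11) give $\ell\ge-O(\tau)\Phi$ on $U$. This proves $(R_\omega)$.

Finally, we show that non-polyhedrality is exactly what allows a dependence on smoothness. No definability is needed here. Part (a) adapts the description of identifiable sets by supports of multipliers in [2].

**THEOREM 3.** (a) *If $K_1$ and $K_2$ are polyhedral, then a regular system of class $C^r$ which has $(R_r)$ has index $1$.*

(b) *If $K_1=R_+$ and $K_2$ is not polyhedral, then some regular system in $R^3$, with $G_1$ convex quadratic and $G_2$ linear, has index $2$.*

*Proof.* (a) Compose $G_1,G_2$ with non-zero generators of the dual cones. This gives scalar constraints $g_i\le0$ which, with $H=0$, satisfy the Mangasarian–Fromovitz condition.

Suppose that a $C^1$ Kuhn–Tucker objective $f$ is non-negative on $M$ and negative at points $u_n\to0$ of $F$. Put $r_n=|u_n|$. By (3) there are $\varepsilon_n\to0+$ such that $f\ge-\varepsilon_nr_n$ on $F\cap\{|u|\le2r_n\}$. Let $v_n$ minimize $f(u)+\varepsilon_n|u-u_n|^2/r_n$ on $F\cap\{|u-u_n|\le r_n\}$. The minimum is negative, so $|v_n-u_n|<r_n$ and $v_n\notin M$.

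Along a subsequence, the set $\mathcal I$ of constraints active at $v_n$ is constant. It omits some $g_j$ coming from $G_1$, because uniform positivity makes $K_1$ pointed. By regularity, multipliers at $v_n$ exist and are bounded. In the limit,
$$f'(0)+\sum_{i\in\mathcal I}\lambda_ig_i'(0)+\psi H'(0)=0,\qquad\lambda_i\ge0.$$
The function $\tilde f=-\sum_{i\in\mathcal I}\lambda_ig_i-\psi H-g_j^2$ is of class $C^r$ and has the same differential at $0$ as $f$. It is non-negative on $M$ and negative at the points $v_n$. So $(R_r)$ fails.

(b) As before, we may take for $K_2$ the cone over a plane convex body $B\subset\{\delta=1\}$ which is not a polygon. Extreme points of $B$ accumulate from one side at some boundary point. Place the origin of the plane there, direct the positive $\beta$-axis along the corresponding one-sided tangent, and arrange that $(1,0,1)$ is interior to $B$.

Then $\alpha\ge0$ on $B$. For $\beta>0$ the lower boundary of $B$ is $\alpha=g(\beta)$, where $g$ is positive and convex, and $g(\beta)=o(\beta)$. For $u=(\alpha,\beta,\delta)$ put
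$$G_1(u)=\delta^2-\alpha,\qquad G_2(u)=-u.$$
The direction $(1,0,1)$ shows that the system is regular. Each Kuhn–Tucker objective satisfies $f'(0)u\ge\lambda\alpha(u)$ on $K_2$ for some $\lambda>0$.

Let such an $f$ be of class $C^2$ and negative at points $u_n=\delta_np_n\to0$ of $F$, where $p_n\in B$. We may assume $p_n\to p$. Then $f'(0)p=0$ and $\alpha(p)=0$. Since $\alpha(p_n)\ge\delta_n$, on the segment from $\delta_np$ to $u_n$ we have
$$f'(u)(p_n-p)\ge\lambda\delta_n-C\delta_n|p_n-p|>0$$
for large $n$. This segment meets $M$, and $f\le f(u_n)<0$ at the point of intersection. Hence $(R_2)$ holds.

To disprove $(R_1)$, put, for large $n$,
$$s_n=4^{-n},\qquad\delta_n=g(s_n/2),\qquad u_n=\delta_n(g(s_n),s_n,1),\qquad r_n=\delta_ns_n/5.$$
Then $u_n\in F$, and $t_n=-G_1(u_n)$ is positive and $o(r_n)$. If $\delta(\delta,s,1)\in M$ with $s>0$ and $0<\delta\le\frac54\delta_n$, convexity gives $g(s)\le\frac54g(s_n/2)\le g(\frac58s_n)$. Hence $\delta s\le\frac{25}{32}\delta_ns_n$. It follows that the balls $|u-u_n|\le r_n$ miss $M$. They are also pairwise disjoint.

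Take a smooth $\chi$ supported in the unit ball, with $\chi(0)=1$. Then
$$f(u)=-G_1(u)-2\sum_nt_n\,\chi\big((u-u_n)/r_n\big)$$
is a $C^1$ Kuhn–Tucker objective. It vanishes on $M$, and $f(u_n)=-t_n<0$. ∎

We have not determined whether definability can be dropped from Theorem 1, whether the indices $3,4,5$ occur for every cone covered by that theorem, or whether a regular polynomial system with semialgebraic cones can have index $\infty$.

## References

[1] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), 497–540.

[2] D. Drusvyatskiy, A. S. Lewis, *Optimality, identifiability, and sensitivity*, Math. Program. 147 (2014), 467–498; extended version, arXiv:1207.6628.

[3] G. Fichou, J. Huisman, F. Mangolte, J.-P. Monnier, *Fonctions régulues*, J. Reine Angew. Math. 718 (2016), 103–151.

[4] V. Klee, *Some characterizations of convex polyhedra*, Acta Math. 102 (1959), 79–107.

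[5] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim. 13 (2002), 702–725.

[6] A. S. Lewis, T. Tian, *Identifiability, the KL property in metric spaces, and subgradient curves*, arXiv:2205.02868 (version of May 2022).

[7] B. Malgrange, *Ideals of differentiable functions*, Oxford 1966.

[8] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal. 13 (1976), 497–513.

[9] S. Rolewicz, *A method of reduction of constraints*, in: Mathematical Control Theory, Banach Center Publ. 14, PWN, Warsaw 1985.

[10] H. Wu, C.-p. Lee, Y. Xie, *Transferability of error bounds and the Kurdyka–Łojasiewicz property under $C^1$ partial smoothness*, arXiv:2605.02754 (2026).
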